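\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\lbar}{\overline}
\newcommand{\wdh}{\widehat}
\newcommand{\wdt}{\widetilde}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\para}[1]{\vskip .4\baselineskip\noindent{\bf #1}}
\newcommand{\qed}{\strut\hfill$\Box$}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Weak Convergence for a Two-Time-Scale Platoon Control Model:
A Short Proof by Occupation Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Yin, Wang, and Zhang justified the reduction of a platoon control
model by a weak convergence theorem. Their system is a scalar linear
diffusion with bounded measurable coefficients and a fixed control. It is
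modulated by an independent finite Markov chain that moves rapidly inside
irreducible clusters and slowly between them. We give a short proof of that
theorem. For a deterministic square-integrable control, the state has the law
of an explicit continuous function of the occupation times of the chain and an
independent Brownian motion. The occupation times converge by an elementary
conditioning argument, and the theorem follows. This needs no moment bound,
tightness criterion, or uniqueness assumption for the limit martingale
problem. A further argument covers square-integrable nonanticipating
functionals of the Brownian motion as controls, with or without an added
Lipschitz feedback.

\medskip
\noindent{\bf Key Words.} switching diffusion, two-time-scale model, weak
convergence, occupation time, time change.
\end{abstract}

\section{Introduction}

The vehicles of a platoon share road space, fuel, and communication bandwidth
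under conditions that change at random. Yang, Yin, Wang, and Zhang \cite{YYWZ}
modeled the allocation of such a resource as a mean-variance problem with
regime switching, in the framework of Zhou and Yin \cite{ZY}. When there are
many regimes, the optimal control is expensive to compute. They therefore
grouped the regimes into clusters with fast internal transitions and replaced
each cluster by one state. Their main result, \cite[Theorem 4.1]{YYWZ},
supports this reduction. It says that, under a fixed control, the state and the
cluster index converge weakly to the solution of an averaged martingale
problem, provided that this solution is unique.

The proof in \cite{YYWZ} establishes a moment bound and tightness, extracts a
subsequence, and identifies its limit term by term with the help of an
averaging estimate. Convergence of the cluster index and estimates on
occupation measures are imported from Yin and Zhang \cite{YZ}. For a single
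cluster, Huang, Mandjes, and Spreij \cite{HMS} also proceed through tightness.
Christensen and Irle \cite{CI} simplified the single-cluster theory, for
nonlinear equations, by combining uniform path estimates with a general
convergence theorem for semimartingales. For several clusters and general fast
dynamics, Kagan, Strickler, and Villemonais \cite{KSV} proved convergence of
the cluster index. Kagan \cite{Kag} then treated ordinary differential equations
in such an environment, through finite-dimensional distributions and tightness.

We show that the theorem of \cite{YYWZ} follows from two observations.
\begin{enumerate}
\item All slow transitions can be placed at the points of one Poisson process
that does not depend on the scale parameter. Given these points, only finitely
many runs of irreducible chains remain, and the textbook limit theorems apply
to each run.
\item For a deterministic control, the state is, in law, an explicit continuous
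function of the occupation times and an independent Brownian motion. The
\emph{same} function gives the original system and the limit system.
\end{enumerate}
The continuous mapping theorem then finishes the proof. No estimate on the
state is needed, and there is no unknown limit to identify. We use no result of
\cite{YYWZ} or \cite{YZ}, and no limit theorem for martingales or stochastic
integrals.

The devices themselves are known. The first is uniformization \cite{Jen},
applied here to the slow part of the generator only; cutting the path at slow
transitions also underlies \cite{KSV,Kag}. The closest precedent for the second
is \cite[Theorem 2.1]{HJMST}, which solves the Markov-modulated
Ornstein--Uhlenbeck equation explicitly and notes that the solution is
conditionally Gaussian. Time changes are a classical route to limit theorems
\cite[Chapter 6]{EK}, and a step-function argument similar to the one below
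appears in \cite[Lemma 2.4]{CI}. Our contribution is to combine these devices
into a direct proof.

Section \ref{sec:form} describes the model and lists the standard facts we use.
Section \ref{sec:weak} states and proves the theorem for a control that is a
given function of time. Section \ref{sec:fb} treats controls that depend on the
Brownian motion or on the current state. Section \ref{sec:fur} comments on the
assumptions.

\section{Problem Formulation}\label{sec:form}

Let $\M=\{1,\ldots,m\}$ be partitioned into clusters $\M_1,\ldots,\M_l$. For
$\e>0$, let $\al^\e$ be a Markov chain on $\M$ with a fixed initial state $\al$
and generator
\begin{equation}\label{Q}
Q^\e=\frac{\wdt Q}{\e}+\wdh Q,\qquad
\wdt Q=\mathrm{diag}(\wdt Q^1,\ldots,\wdt Q^l).
\end{equation}
Here $\wdt Q^k$ is an irreducible generator on $\M_k$, and
$\wdh Q=(\wdh q_{ij})$ is a generator on $\M$.\footnote{If only the matrices
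$Q^\e$ are assumed to be generators, write
$Q^\e=(1/\e-1/\e_0)\wdt Q+Q^{\e_0}$. This has the form \eqref{Q} with a new
small parameter, and the matrix $\lbar Q$ below is unchanged.}
Let $\mu^k=(\mu^k_i)_{i\in\M}$ be the stationary distribution of $\wdt Q^k$,
extended by zero outside $\M_k$.

Let $w$ be a standard $d$-dimensional Brownian motion independent of $\al^\e$.
Under an $\rr^{d_1}$-valued control $u$, the scalar state satisfies
$x^\e(0)=x_0$ and, for $0\le t\le T$,
\begin{equation}\label{x}
dx^\e(t)=[r(t,\al^\e(t))x^\e(t)+B(t,\al^\e(t))u(t)]\,dt
+u'(t)\sigma(t,\al^\e(t))\,dw(t).
\end{equation}
A prime denotes transposition. The coefficients $r(t,i)\in\rr$,
$B(t,i)\in\rr^{1\times d_1}$, and $\sigma(t,i)\in\rr^{d_1\times d}$ are bounded
and measurable in $t$. We put $a=\sigma\sigma'$. These assumptions hold
throughout.

In \cite[Theorem 4.1]{YYWZ} the control is held fixed as $\e$ varies. It is
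treated as a given function of time: it is a coefficient of the limit operator,
and the proof uses the Markov property of $(x^\e,\al^\e)$. This is the setting
of Section \ref{sec:weak}. However, admissible controls in \cite{YYWZ} may be
random, and the moment bound there is written for a feedback control. Section
\ref{sec:fb} addresses these wider readings.

We write $\Rightarrow$ for weak convergence as $\e\to0$. Spaces $C$ of
continuous paths carry the topology of uniform convergence on bounded
intervals, and spaces $D$ carry the Skorohod topology. Besides basic It\^o
calculus \cite{KS,MY}, we use two standard facts.
\begin{itemize}
\item[(F1)] If $\beta$ is an irreducible finite continuous-time chain with
stationary distribution $\mu$, then from any initial state
$P(\beta(t)=i)\to\mu_i$ and $t^{-1}\int_0^tI_{\{\beta(s)=i\}}ds\to\mu_i$ a.s.\
as $t\to\infty$ \cite[Sections 3.6 and 3.8]{Nor}.
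\item[(F2)] In separable metric spaces, weak convergence is preserved by
continuous maps, by adjoining an independent component with a fixed law, and by
perturbations that tend to zero in probability \cite[Sections 2 and 3]{Bil}.
\end{itemize}

\section{Weak Convergence Results}\label{sec:weak}

Put $\lbar\al^\e(t)=k$ when $\al^\e(t)\in\M_k$. Let $\lbar\al$ be the Markov
chain on $\lbar\M=\{1,\ldots,l\}$ that starts at the cluster of $\al$ and has
generator $\lbar Q=(\lbar q_{kp})$, where
\[
\lbar q_{kp}=\sum_{i}\mu^k_i\sum_{j\in\M_p}\wdh q_{ij}.
\]
For $g=r,B,a$, set $\lbar g(t,k)=\sum_i\mu^k_i\,g(t,i)$. (In \cite{YYWZ},
$\lbar a$ is written $\lbar\sigma\,\lbar\sigma'$.) The limit system is the
linear equation
\begin{equation}\label{lim}
dx(t)=[\lbar r(t,\lbar\al(t))x(t)+\lbar B(t,\lbar\al(t))u(t)]\,dt
+\sqrt{u'(t)\lbar a(t,\lbar\al(t))u(t)}\;d\lbar w(t),
\end{equation}
where $x(0)=x_0$ and $\lbar w$ is a scalar Brownian motion independent of
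$\lbar\al$. Its operator is
\begin{align*}
\lbar{\mathcal L}f(x,t,k)={}&\frac{\partial f}{\partial t}
+[\lbar r(t,k)x+\lbar B(t,k)u(t)]\frac{\partial f}{\partial x}\\
&+\frac12u'(t)\lbar a(t,k)u(t)\frac{\partial^2f}{\partial x^2}
+\sum_p\lbar q_{kp}f(x,t,p).
\end{align*}
Indeed, by It\^o's formula for switching diffusions,
\[
f(x(t),t,\lbar\al(t))-\int_0^t\lbar{\mathcal L}f(x(s),s,\lbar\al(s))\,ds
\]
is a martingale whenever each $f(\cdot,\cdot,k)$ is $C^{2,1}$ with compact
support. In other words, $(x,\lbar\al)$ solves the martingale problem for
$\lbar{\mathcal L}$.

\begin{thm}\label{main}
Let $u\in L^2([0,T];\rr^{d_1})$ be deterministic. Then
\[
(x^\e,\lbar\al^\e)\Rightarrow(x,\lbar\al)
\quad\text{in } C[0,T]\times D([0,T];\lbar\M),
\]
and hence in $D([0,T];\rr\times\lbar\M)$. In particular, if the martingale
problem for $\lbar{\mathcal L}$ has a unique solution, then
$(x^\e,\lbar\al^\e)$ converges weakly to that solution.
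\end{thm}

\para{Proof.}
Let $\Theta$ be the set of paths $\theta=(\theta_1,\ldots,\theta_m)$ on $[0,T]$
with nondecreasing components, $\theta(0)=0$, and $\sum_i\theta_i(t)=t$. Give it
the uniform metric. Each component of such a path is $1$-Lipschitz. The
occupation times and their intended limits,
\[
\theta^\e_i(t)=\int_0^tI_{\{\al^\e(s)=i\}}\,ds,\qquad
\theta^0_i(t)=\int_0^t\mu_i^{\lbar\al(s)}\,ds,
\]
define random elements $\theta^\e$ and $\theta^0$ of $\Theta$.

\medskip
Step (i): Convergence of the occupation times.

\begin{lem}\label{chain}
$(\theta^\e,\lbar\al^\e)\Rightarrow(\theta^0,\lbar\al)$ in
$\Theta\times D([0,T];\lbar\M)$.
\end{lem}

\para{Proof.}
Choose $\Lambda>\max_i|\wdh q_{ii}|$. The matrices $\Pi=\Id+\wdh Q/\Lambda$ and
$\lbar\Pi=\Id+\lbar Q/\Lambda$ are stochastic, and their entries satisfy
$\lbar\pi_{kp}=\sum_i\mu_i^k\sum_{j\in\M_p}\pi_{ij}$. Let
$\tau_1<\tau_2<\cdots$ be the points of a Poisson process of rate $\Lambda$, and
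let $\tau_0=0$. Since $Q^\e=\wdt Q/\e+\Lambda(\Pi-\Id)$, we may realize $\al^\e$
as a chain that moves with generator $\wdt Q/\e$ between these points and takes
one $\Pi$-step at each point. Likewise, $\lbar\al$ is constant between the
points and takes one $\lbar\Pi$-step at each.

Condition on the points, and let $N$ of them lie in $(0,T]$. The fast motion
never leaves a cluster, so the paths of $\lbar\al^\e$ and $\lbar\al$ are
determined by their values at $\tau_0,\ldots,\tau_N$. Given the history up to
$\tau_{n-1}$, with $\al^\e(\tau_{n-1})=\iota\in\M_k$, the probability that
$\lbar\al^\e(\tau_n)=p$ is
\[
\sum_i\big[e^{\wdt Q(\tau_n-\tau_{n-1})/\e}\big]_{\iota i}
\sum_{j\in\M_p}\pi_{ij}.
\]
By (F1), this tends to $\lbar\pi_{kp}$ for each of the finitely many
$\iota\in\M_k$. Multiplying over $n$ shows that the conditional law of
$(\lbar\al^\e(\tau_n))_{n\le N}$ converges to that of
$(\lbar\al(\tau_n))_{n\le N}$. These are laws on a finite set, so they converge
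in total variation. Integrating over the points and using bounded convergence,
we obtain
\begin{equation}\label{tv}
\text{the law of $\lbar\al^\e$ tends to the law of $\lbar\al$ in total
variation.}
\end{equation}

Next put $\lbar\theta^\e_i(t)=\int_0^t\mu_i^{\lbar\al^\e(s)}ds$. Fix $t$ and
condition on the points again. They cut $[0,t]$ into finitely many intervals.
Consider one of length $h>0$. Given that $\al^\e$ begins it in a state
$\iota\in\M_k$, the increment of $\theta^\e_i-\lbar\theta^\e_i$ over it has the
law of
\[
\e\int_0^{h/\e}\big(I_{\{\beta(s)=i\}}-\mu^k_i\big)\,ds,
\]
where $\beta$ has generator $\wdt Q^k$ and starts at $\iota$. This tends to zero
by (F1). Hence $\theta^\e_i(t)-\lbar\theta^\e_i(t)\to0$ in conditional
probability, and so in probability by bounded convergence. The difference is
$1$-Lipschitz in $t$, so passing to a finite grid gives
\begin{equation}\label{occ}
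\sup_{t\le T}|\theta^\e(t)-\lbar\theta^\e(t)|\to0\quad\text{in probability.}
\end{equation}
Finally, $\lbar\theta^\e$ is the same function of $\lbar\al^\e$ as $\theta^0$ is
of $\lbar\al$. Thus \eqref{tv} gives
$(\lbar\theta^\e,\lbar\al^\e)\Rightarrow(\theta^0,\lbar\al)$, and \eqref{occ}
lets us replace $\lbar\theta^\e$ by $\theta^\e$. \qed

\medskip
Step (ii): A continuous solution map. For $\theta\in\Theta$ and a function
$g(s,i)$ with $\|g\|_1=\sum_i\int_0^T|g(s,i)|\,ds<\infty$, write
$\int_0^tg\,d\theta=\sum_i\int_0^tg(s,i)\,d\theta_i(s)$. Set
\[
R_\theta(t)=\int_0^tr\,d\theta,\quad
A_\theta(t)=\int_0^te^{-R_\theta}Bu\,d\theta,\quad
V_\theta(t)=\int_0^te^{-2R_\theta}u'au\,d\theta,
\]
and, for $\omega\in C[0,\infty)$,
\begin{equation}\label{Gamma}
\Gamma(\theta,\omega)(t)
=e^{R_\theta(t)}\big[x_0+A_\theta(t)+\omega(V_\theta(t))\big].
\end{equation}

\begin{lem}\label{cont}
The map $\Gamma:\Theta\times C[0,\infty)\to C[0,T]$ is continuous.
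\end{lem}

\para{Proof.}
Let $\theta^n\to\theta$ and $\|g^n-g\|_1\to0$. For any step function $h$,
\[
\Big|\int_0^tg^n\,d\theta^n-\int_0^tg\,d\theta\Big|
\le\|g^n-h\|_1+\Big|\int_0^th\,d\theta^n-\int_0^th\,d\theta\Big|+\|h-g\|_1 .
\]
The middle term involves only a fixed finite linear combination of increments
of $\theta^n-\theta$, so it tends to zero uniformly in $t$. Since step functions
are dense in $L^1$, the left side also tends to zero uniformly.

Taking $g^n=g=r$ gives $R_{\theta^n}\to R_\theta$ uniformly. The integrands of
$A_{\theta^n}$ and $V_{\theta^n}$ then converge in $L^1$, so
$A_{\theta^n}\to A_\theta$ and $V_{\theta^n}\to V_\theta$ uniformly. If also
$\omega^n\to\omega$, then $\omega^n\circ V_{\theta^n}\to\omega\circ V_\theta$
uniformly, because $\omega$ is uniformly continuous on bounded intervals. \qed

\medskip
Step (iii): Both systems are given by $\Gamma$. Since
$\int_0^tg\,d\theta^\e=\int_0^tg(s,\al^\e(s))\,ds$, variation of constants in
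\eqref{x} gives
\[
x^\e(t)=e^{R_{\theta^\e}(t)}\Big[x_0+A_{\theta^\e}(t)
+\int_0^te^{-R_{\theta^\e}(s)}u'(s)\sigma(s,\al^\e(s))\,dw(s)\Big].
\]
Condition on the path of $\al^\e$. Then $w$ is still a Brownian motion, and the
last integrand is deterministic. The stochastic integral is therefore a
continuous centered Gaussian process with covariance
$V_{\theta^\e}(s\wedge t)$. So is $W\circ V_{\theta^\e}$, where $W$ is a scalar
Brownian motion independent of the chains. The same reasoning applies to
\eqref{lim}, because
$\int_0^tg\,d\theta^0=\int_0^t\sum_i\mu_i^{\lbar\al(s)}g(s,i)\,ds$. By Lemmas
\ref{chain} and \ref{cont} and (F2),
\[
(x^\e,\lbar\al^\e)\overset{\rm law}{=}(\Gamma(\theta^\e,W),\lbar\al^\e)
\ \Rightarrow\ (\Gamma(\theta^0,W),\lbar\al)
\overset{\rm law}{=}(x,\lbar\al).
\]
This proves Theorem \ref{main}. \qed

\section{Random and Feedback Controls}\label{sec:fb}

We now allow controls of the form
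\begin{equation}\label{ctrl}
u(t)=v(t,w)+\gamma(t,\al^\e(t),x^\e(t)).
\end{equation}
Here $v$ is a progressively measurable functional of the path with
$E\int_0^T|v(t,w)|^2dt<\infty$. The function $\gamma(t,i,y)$ is measurable,
bounded at $y=0$, and Lipschitz in $y$ uniformly in $(t,i)$. The case
$\gamma=0$ is that of a fixed random control. The case $v=0$ includes the
near-optimal control \cite[(5.2)]{YYWZ}, which is affine in the state and has
bounded coefficients under the nondegeneracy assumption made there.

The state need not be conditionally Gaussian now, but the noise received in
each regime still is. Let $W_1,\ldots,W_m$ be independent $d$-dimensional
Brownian motions, independent of the chains. Put
\[
w_i^\e(t)=\int_0^tI_{\{\al^\e(s)=i\}}\,dw(s)\quad(\e>0),\qquad
w_i^0(t)=\int_0^t\big(\mu_i^{\lbar\al(s)}\big)^{1/2}dW_i(s).
\]
Write $w^\e=\sum_iw_i^\e$ and $\lbar\al^0=\lbar\al$. Then $w^\e=w$ for $\e>0$,
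and $w^0$ is also a standard Brownian motion. For $\e\ge0$, consider the
equation
\begin{equation}\label{sys}
\begin{aligned}
dx^\e&=\sum_i\big\{[r(t,i)x^\e+B(t,i)u_i^\e]\,d\theta_i^\e
+(u_i^\e)'\sigma(t,i)\,dw_i^\e\big\},\quad x^\e(0)=x_0,\\
u_i^\e(t)&=v(t,w^\e)+\gamma(t,i,x^\e(t)).
\end{aligned}
\end{equation}
For $\e>0$ this is \eqref{x} under the control \eqref{ctrl}. For $\e=0$ and
$\lbar\al(t)=k$, its drift and squared diffusion coefficient are
\[
\sum_i\mu_i^k[r(t,i)x^0+B(t,i)u_i^0]\qquad\text{and}\qquad
\sum_i\mu_i^k\,(u_i^0)'a(t,i)u_i^0,
\]
as in \cite[(5.1)]{YYWZ}. If $\gamma$ does not depend on $i$, in particular if
$\gamma=0$, then all the $u_i^0$ equal one process $u$. It\^o's formula then
shows that $(x^0,\lbar\al)$ solves the martingale problem for
$\lbar{\mathcal L}$ with this control.

\begin{thm}\label{gen}
Under the above conditions on $v$ and $\gamma$, equation \eqref{sys} has a
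unique solution for each $\e\ge0$, and
\[
(x^\e,w^\e,\lbar\al^\e)\Rightarrow(x^0,w^0,\lbar\al)
\quad\text{in }C([0,T];\rr^{1+d})\times D([0,T];\lbar\M).
\]
\end{thm}

Stability of stochastic equations under weak convergence of their drivers is
the subject of Kurtz and Protter \cite{KP}. In the present case it can be proved
directly. We approximate the limit solution by a continuous function of its
driver, and check that the same function nearly solves the equation for small
$\e$.

\para{Proof.}
Write $\|h\|^2=E\int_0^T|h(t)|^2dt$ and $\|y\|_*^2=E\sup_{t\le T}|y(t)|^2$.
Constants $K$ do not depend on $\e$ or on the number $\delta$ below.

\medskip
Step (i): The drivers. Let $\zeta^\e=(\theta^\e,w_1^\e,\ldots,w_m^\e)$ for
$\e\ge0$. Given the chain, the $w_i^\e$ are jointly centered Gaussian and
mutually uncorrelated, and $w_i^\e$ has covariance $\theta_i^\e(s\wedge t)\Id$.
Hence they have the same conditional law as $(W_i\circ\theta_i^\e)_{i\le m}$.
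Composition is continuous and $\theta_i^\e\le T$, so Lemma \ref{chain} gives
\begin{equation}\label{drv}
(\zeta^\e,\lbar\al^\e)\Rightarrow(\zeta^0,\lbar\al),\qquad
\sup_{\e\ge0}E\sup_{t\le T}|\zeta^\e(t)|^4<\infty.
\end{equation}
Collecting in a row vector $F$ the terms that contain $v$, we write \eqref{sys}
as
\[
x^\e(t)=x_0+\int_0^t[F(s,w^\e)+G(s,x^\e(s))]\,d\zeta^\e(s).
\]
Here $\|F(\cdot,w^\e)\|<\infty$, $G(\cdot,0)$ is bounded, and $G(s,\cdot)$ is
Lipschitz uniformly in $s$. Each component of $\zeta^\e$ is either
$1$-Lipschitz or a continuous martingale with $1$-Lipschitz quadratic
variation. The Cauchy--Schwarz and Doob inequalities therefore give, for
progressively measurable $h$,
\begin{equation}\label{doob}
E\sup_{s\le t}\Big|\int_0^sh\,d\zeta^\e\Big|^2\le KE\int_0^t|h(s)|^2ds.
\end{equation}
By \eqref{doob}, the usual Picard iteration yields a unique solution. It is
adapted to the completed filtration of $\zeta^\e$, and $\|x^\e\|_*<\infty$.

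\medskip
Step (ii): A continuous approximation. Call a functional of a path $z$
\emph{elementary} if it is a finite sum
$\sum_jc_j(z(\cdot\wedge t_j))I_{(t_j,t_{j+1}]}(s)$ with bounded continuous
$c_j$. Adapted step processes are dense among square-integrable progressively
measurable processes. Bounded continuous functions are dense in $L^2$ of any
Borel probability measure on a metric space. So, given $\delta>0$, there are
elementary $\phi$ and $\psi$ with
\begin{equation}\label{app}
\|F(\cdot,w^\e)-\phi(\cdot,w^\e)\|\le\delta,\qquad
\|G(\cdot,x^0)-\psi(\cdot,\zeta^0)\|\le\delta .
\end{equation}
The first bound holds for all $\e\ge0$ at once, since the $w^\e$ have a common
law. Put
\[
y^\e(t)=x_0+\int_0^t[\phi(s,w^\e)+\psi(s,\zeta^\e)]\,d\zeta^\e(s).
\]
This integral is a finite sum. Thus $y^\e=\Psi(\zeta^\e)$, where $\Psi$ is
continuous, has at most linear growth in the uniform norm, and does not depend
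on $\e$. By \eqref{drv},
\begin{equation}\label{y}
(y^\e,w^\e,\lbar\al^\e)\Rightarrow(y^0,w^0,\lbar\al).
\end{equation}

Step (iii): The error. Let $\rho^\e=\|G(\cdot,y^\e)-\psi(\cdot,\zeta^\e)\|$.
Its square is the mean of a fixed continuous function of $\zeta^\e$ with at most
quadratic growth. By \eqref{drv} and uniform integrability,
$\rho^\e\to\rho^0$. From \eqref{doob} and \eqref{app} we get
$\|x^0-y^0\|_*\le K\delta$. Since $G$ is Lipschitz, \eqref{app} then gives
$\rho^0\le K\delta$.

For $\e>0$, the integrand of $x^\e-y^\e$ is
\[
[F(s,w^\e)-\phi(s,w^\e)]+[G(s,y^\e(s))-\psi(s,\zeta^\e)]
+[G(s,x^\e(s))-G(s,y^\e(s))].
\]
By \eqref{doob}, the finite function
$\Delta(t)=E\sup_{s\le t}|x^\e(s)-y^\e(s)|^2$ satisfies
\[
\Delta(t)\le K\Big[\delta^2+(\rho^\e)^2+\int_0^t\Delta(s)\,ds\Big].
\]
Gronwall's inequality gives $\limsup_{\e\to0}\|x^\e-y^\e\|_*\le K\delta$. With
\eqref{y} and the bound on $x^0-y^0$, this shows that
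\[
\limsup_{\e\to0}
\big|Ef(x^\e,w^\e,\lbar\al^\e)-Ef(x^0,w^0,\lbar\al)\big|\le K\delta
\]
for every bounded $1$-Lipschitz function $f$. Letting $\delta\to0$ proves the
theorem. \qed

\section{Further Remarks}\label{sec:fur}

The two time scales enter the argument only through Lemma \ref{chain}. The
convergence proofs use neither uniqueness for the limit martingale problem nor
three other assumptions of \cite{YYWZ}: nondegeneracy of $a$, nonnegativity of
$r$, and compactness of the control set. The scalar linear structure is what
makes the closed formula \eqref{Gamma} available.

A fixed random control must be restricted in some way, as it is in
\eqref{ctrl}, because the model prescribes no joint law for chains with
different $\e$. For example, take two one-point clusters with positive
switching rates, $r=0$, and $B=\sigma=1$. Let $\beta_1$ and $\beta_2$ be
independent chains with generator $\wdh Q$, both starting at $1$. Put
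$u(t)=I_{\{\beta_1(t)=2\}}$, and let $\al^\e=\beta_1$ for rational $\e$ and
$\al^\e=\beta_2$ otherwise. In the first case $x^\e$ is almost surely constant
until $\lbar\al^\e$ first jumps, and in the second case it is not. So the law of
the pair alternates between two values and has no limit. Both pairs solve the
martingale problem with this random $u$, so the example lies outside the
hypothesis of \cite[Theorem 4.1]{YYWZ} as well.

We have not considered fast generators with transient states, which are not
part of that theorem, or switching rates that depend on the state $x^\e$. In the
latter case the chain is no longer independent of the noise, and conditioning
on its path would have to be replaced by another argument.

\end{document}
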